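# Inference after Arbitrary Row and Column Screening in Factor-Augmented Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised factor regression uses the response twice, to choose the predictors and to fit the regression. We ask whether ordinary inference survives this when the screening step makes mistakes or has nothing to find. For matrix-valued predictors it does, provided that whole rows and columns are selected and enough factor strength is retained. We bound the distance between the post-screening Wald statistic and its known-factor counterpart simultaneously over all submatrices, without any support recovery or predictive signal condition. For rules that retain the active block of a $p_1\times p_2$ panel observed $T$ times, the critical factor strength is $(p_1+p_2)/\sqrt T$, and we find the exact worst-case distortion at this strength in a Gaussian design. In contrast, screening individual series invalidates the test even for pervasive factors. We derive the null limits under both kinds of screening. Below the critical strength, repeated projection on the full matrix restores validity.

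**Keywords:** Factor-augmented regression; Matrix factor model; Post-selection inference; Response-guided screening; Weak factors

## 1 Introduction

Diffusion-index forecasts are often built from predictors that were first screened for their association with the target (Bair et al. 2006; Bai and Ng 2008). Hou, Gao and Tsay (2026), henceforth HGT, develop this idea for the matrix model

$$
X_t=RF_tC^\top+E_t,\qquad y_{t+h}=\theta_0^\top \operatorname{vec}(F_t)+\varepsilon_{t+h},\qquad t=1,\dots,T. \tag{1}
$$

Here $X_t$ is $p_1\times p_2$ and the latent $F_t$ is $k_1\times k_2$. The nonzero rows of $R$ and $C$ form unknown sets $\mathcal I_R$ and $\mathcal I_C$, of sizes $s_1$ and $s_2$. HGT take $s_i\sim p_i^{\delta_i}$ and $\theta_0=\beta_0\otimes\alpha_0$. They screen rows and then columns, extract factors from what remains, and prove that the regression estimator is asymptotically normal.

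Their proof passes through exact recovery of $\mathcal I_R$ and $\mathcal I_C$, which makes the selected submatrix asymptotically nonrandom. Their signal condition requires a nonvanishing association between the response and every active row and column. It therefore excludes $\theta_0=0$, the hypothesis in a test of predictability. Nor does the argument cover thresholds tuned on the response, as in their applications. This leads to our question: *is inference still valid when the selected rows and columns really are random and depend on the regression errors?*

A counting argument suggests why the matrix structure matters. With a pervasive factor, the $t$-statistic is roughly its known-factor value plus the average of independent standard normal scores over the retained series. Choosing half of the series freely can move this average by a constant. A submatrix with half of the rows and half of the columns has $p_1p_2/4$ entries, but there are fewer than $2^{p_1+p_2}$ such submatrices, so none of them has a large average. The estimated loadings complicate this picture. They also depend on the selection, and they produce a second bias that determines the threshold for weak factors.

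Inference with estimated factors was developed by Bai and Ng (2006) and Gonçalves and Perron (2014), and by Cai et al. (2025) for matrices. Jiang, Uematsu and Yamagata (2025) allow weak factors in a vector panel. Applied to $\operatorname{vec}(X_t)$, their theorems require strength of larger order than $p_1p_2/\sqrt T$. None of these results allows selection on the response. The diversified projections of Fan and Liao (2022) and Chen, Fan and Zhu (2026) use weights that are independent of the errors. Inference for supervised factors in Giglio, Xiu and Zhang (2023) and Hounyo and Li (2026) requires the targets to load on the factors.

A second strand concerns inference after selection. We borrow the simultaneous viewpoint and the projection target from Berk et al. (2013), whose critical values generally grow with the number of candidate models. Zhao, Witten and Shojaie (2021) justify unadjusted intervals after the lasso by showing that the selected set is asymptotically deterministic. That reuse of the response can distort a test is well known. Höfling and Tibshirani (2008) derive a nonnormal limit for pre-validated predictors, and Lenartowicz and Plisiecki (2026) study permutation tests for supervised components. The counting argument above is familiar from work on large-average submatrices (Bhamidi, Dey and Nobel 2017).

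We make three contributions.

1. We show that unadjusted inference is valid simultaneously over exponentially many submatrices (Theorem 1). To our knowledge this is the first such result for factor-augmented regression. When $T\asymp p_1\asymp p_2$ and $\delta_1=\delta_2=\delta$, it covers every rule that retains a fixed share of the signal as soon as $\delta>1/4$, given an informative starting value. HGT cover their own rule for $\delta>1/2$ and $\theta_0\ne0$.
2. We show that the restrictions imposed by selection cannot be dropped, and obtain exact limits at their boundaries (Theorems 2 and 3). In particular, keeping the most correlated tenth of the individual series turns a 5% test into a 59% test.
3. We show that iterated projection removes the effect of selection, extending validity to every $\delta>0$ when the regression errors are exogenous (Theorem 4).

Section 2 describes the procedures, Section 3 states the results, Section 4 evaluates the limiting sizes, and Section 5 concludes. Proofs are in the Supplementary Material.

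We write $p=p_1+p_2$ and $k=k_1k_2$. The operator norm is $\|\cdot\|$, and $\sigma_j(\cdot)$ is the $j$th largest singular value. The matrix $P_I$ projects onto the coordinates in $I$, $\Pi_M$ projects onto the column space of $M$, and $\Pi_M^\perp$ projects onto its complement. The $T\times k$ matrix $\mathbf F$ has rows $\operatorname{vec}(F_t)^\top$, and $y,\varepsilon\in\mathbb R^T$ stack the responses and errors. The standard normal density and distribution function are $\varphi$ and $\Phi$. Limits are taken as $T\to\infty$, with the dimensions and parameters allowed to depend on $T$.

## 2 Methodology

### 2.1 Screening and Projected Estimation

A *specification* consists of sets $I\subset[p_1]$ and $J\subset[p_2]$ and a start $(A_0,B_0)$. The matrices $A_0\in\mathbb R^{p_1\times k_1}$ and $B_0\in\mathbb R^{p_2\times k_2}$ have orthonormal columns supported on $I$ and $J$. All four objects may depend on the data in any way.

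One example is the row-first rule of HGT with prescribed sizes. Put $\hat s_{ij}=|T^{-1}\sum_ty_{t+h}X_{t,ij}|$. Let $I$ contain the $m_1$ rows with the largest $\sum_j\hat s_{ij}$, and let $J$ contain the $m_2$ columns with the largest $\sum_{i\in I}\hat s_{ij}$. The usual start is $\alpha$-PCA (Chen and Fan 2023), in which $A_0$ holds the leading eigenvectors of $\sum_tP_IX_tP_JX_t^\top P_I$ and $B_0$ is defined symmetrically.

The *projection step* of Yu et al. (2022) returns the leading $k_1$ and $k_2$ orthonormal eigenvectors, $A$ and $B$, of

$$
M_R=\frac1T\sum_tP_IX_tB_0B_0^\top X_t^\top P_I,\qquad M_C=\frac1T\sum_tP_JX_t^\top A_0A_0^\top X_tP_J .
$$

The estimated factor matrix $\hat{\mathbf F}$ has rows $\operatorname{vec}(A^\top X_tB)^\top$. It estimates $\mathbf FH^\top$, where, as for diversified projections, $H=(B^\top C)\otimes(A^\top R)$.

### 2.2 Factor-Augmented Regression

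Let $\hat\theta$ be the least-squares coefficient of $y$ on $\hat{\mathbf F}$, and let $\hat\sigma^2=\|\Pi_{\hat{\mathbf F}}^\perp y\|^2/T$. The projection target is $\theta^*=(\hat{\mathbf F}^\top\hat{\mathbf F})^{-1}\hat{\mathbf F}^\top\mathbf F\theta_0$, and the Wald statistic is

$$
W=\|\hat{\mathbf F}(\hat\theta-\theta^*)\|^2/\hat\sigma^2=\|\Pi_{\hat{\mathbf F}}\varepsilon\|^2/\hat\sigma^2 .
$$

If $\theta_0=0$, then $\theta^*=0$ and $W$ is the usual statistic for predictability. The superscript "or" marks the oracle quantities computed from $\mathbf F$.

### 2.3 Retained Strength and Selection Complexity

The retained strength and its observable counterpart are

$$
\lambda=\sigma_{k_1}^2(P_IR)\,\sigma_{k_2}^2(P_JC),\qquad \hat\lambda=\min\{\sigma_{k_1}(M_R),\ \sigma_{k_2}(M_C),\ \sigma_k^2(\hat{\mathbf F})/T\}.
$$

The complexity of the selection, within the active block and overall, is

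$$
\begin{aligned}
d_0&=1+\log\binom{s_1}{|I\cap\mathcal I_R|}+\log\binom{s_2}{|J\cap\mathcal I_C|},\\
d&=d_0+|I|+|J|+\log\binom{p_1-s_1}{|I\setminus\mathcal I_R|}+\log\binom{p_2-s_2}{|J\setminus\mathcal I_C|}.
\end{aligned}
$$

We always have $d_0\le1+s_1+s_2$ and

$$
d\le\bar d:=1+|I|+|J|+\log\binom{p_1}{|I|}+\log\binom{p_2}{|J|}\le3p .
$$

Let $U$ and $V$ be orthonormal bases of the column spaces of $P_IR$ and $P_JC$. Fix $\kappa\in(0,1/2]$. A start is *warm* if $\|U^\top A_0\|\ge\kappa$ and $\|V^\top B_0\|\ge\kappa$. A warm start need not be consistent.

## 3 Theoretical Results

**Assumption 1 (Factors and regression errors).** The numbers $k_1,k_2$ are fixed and known, and $\|\theta_0\|$ is bounded. Moreover, $\mathbf F^\top\mathbf F/T\to_p\Sigma_F\succ0$, $\|\varepsilon\|^2/T\to_p\sigma_\varepsilon^2>0$, and $\mathbf F^\top\varepsilon/\sqrt T\to_d\mathcal N(0,\Sigma_{F\varepsilon})$.

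**Assumption 2 (Idiosyncratic errors).** For a constant $K_0$ and all matrices $G_1,\dots,G_T$,

$$
\mathbb E\Big[\exp\Big(\sum_t\operatorname{tr}(G_t^\top E_t)\Big)\,\Big|\,\mathbf F,\varepsilon\Big]\le\exp\Big(\frac{K_0^2}2\sum_t\|G_t\|_F^2\Big).
$$

Assumption 2 holds for centered Gaussian errors independent of $(\mathbf F,\varepsilon)$ whose full space-time covariance matrix has bounded norm. Its tail and exogeneity requirements are stronger than those of HGT, but it needs no stationarity, mixing or separability.

### 3.1 Simultaneous Validity over All Submatrices

Define

$$
\Delta=\sqrt{\frac{d_0}{\hat\lambda}}+\frac{d}{\hat\lambda\sqrt T}+\frac{\sqrt d}{\hat\lambda^{3/2}} .
$$

**Theorem 1 (Uniform oracle approximation).** *Suppose Assumptions 1 and 2 hold. For every $\eta>0$ there are constants $c,K>0$ such that, for large $T$, the following holds with probability at least $1-\eta$. Every specification with $\Delta\le c$ has invertible $H$ and satisfies*

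(I) $\quad|W-W^{\rm or}|\le K(\Delta+T^{-1/2})$;

(II) $\quad\sqrt T\,\|H^\top\hat\theta-\hat\theta^{\rm or}\|\le K\big(\Delta+\|\theta_0\|\sqrt T/\hat\lambda\big)$.

The theorem assumes nothing about the loadings or the start. The next result shows when $\hat\lambda$ is large. Put $\rho=\sqrt{d/(T\lambda)}+1/\lambda$.

**Proposition 1 (Warm starts).** *Suppose Assumptions 1 and 2 hold. For every $\eta>0$ there is $K$ such that, for large $T$ and with probability at least $1-\eta$, the following hold for all $(I,J)$ with $\lambda\ge K(1+d/T)$.*

(I) *Every warm start gives $\hat\lambda\ge\lambda/K$ and $\|\Pi_U^\perp A\|+\|\Pi_V^\perp B\|\le K\rho$.*

(II) *The $\alpha$-PCA start is warm if $\lambda\ge K(|I|+|J|)$. If the entries of $E_1,\dots,E_T$ are independent with a common variance, it is also warm when $\lambda\ge Kd/\sqrt T$.*

(III) *If $\theta_0\neq0$ is fixed, a start is warm whenever its first columns are the leading singular vectors of $P_I(\sum_ty_{t+h}X_t)P_J$.*

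**Corollary 1 (Inference after any screening rule).** *Suppose Assumptions 1 and 2 hold. Consider any data-dependent specification whose start is warm with probability tending to one and for which*

$$
\big(d_0+d/\sqrt T+\sqrt T\big)/\lambda\to_p0. \tag{C}
$$

*Then $W-W^{\rm or}\to_p0$ and*

$$
\sqrt T(H^\top\hat\theta-\theta_0)\to_d\mathcal N(0,\Sigma_F^{-1}\Sigma_{F\varepsilon}\Sigma_F^{-1}).
$$

*In particular, $W\to_d\chi_k^2$ if $\Sigma_{F\varepsilon}=\sigma_\varepsilon^2\Sigma_F$. If $\theta_0=\beta_0\otimes\alpha_0\ne0$ is fixed, the bilinear least-squares estimator satisfies*

$$
H^\top(\hat\beta\otimes\hat\alpha)-\theta_0=\Gamma(\hat\theta^{\rm or}-\theta_0)+o_p(T^{-1/2}),
$$

*where $\Gamma$ is the $\Sigma_F$-orthogonal projection onto $\{\beta_0\otimes a+b\otimes\alpha_0:a\in\mathbb R^{k_1},b\in\mathbb R^{k_2}\}$.*

**Remark 1.**

(i) Under exact recovery in the model of HGT, $d_0=1$, $d=1+s_1+s_2$ and $\lambda\sim s_1s_2$. Condition (C) is then their condition $\sqrt T=o(s_1s_2)$.

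(ii) For an arbitrary rule with $\lambda\asymp s_1s_2$ and $s_1,s_2\to\infty$, (C) follows from $\sqrt T+p/\sqrt T=o(s_1s_2)$. Thus arbitrary screening needs no additional rate condition when $p=O(T)$. If $T\asymp p_1\asymp p_2$ and $\delta_1=\delta_2=\delta$, the condition is $\delta>1/4$. For $\delta>1/2$ the usual start is warm under Assumption 2 alone. For smaller $\delta$, parts (II) and (III) of Proposition 1 give sufficient conditions.

(iii) The ratio $\bar d/\hat\lambda$ is observable, and $\Delta\le3(\bar d/\hat\lambda)^{1/2}$ when the ratio is at most one. Suppose $\Sigma_{F\varepsilon}=\sigma_\varepsilon^2\Sigma_F$, and reject only if $W$ exceeds its $\chi^2_k$ critical value and $\bar d/\hat\lambda\le a_T$, where $a_T\to0$. This test has asymptotic size at most nominal for all loadings, rules and starts.

### 3.2 The Critical Factor Strength

We study sharpness in the following design.

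**Assumption 3 (Gaussian null design).** We have $k_1=k_2=1$ and $\theta_0=0$. The loadings $R$ and $C$ are the indicator vectors of $\mathcal I_R$ and $\mathcal I_C$. All factors, regression errors and idiosyncratic entries are independent $\mathcal N(0,1)$.

Let $\hat t=\operatorname{sign}(H)\hat{\mathbf F}^\top y/(\hat\sigma\|\hat{\mathbf F}\|)$ be the $t$-statistic. Its oracle version equals $\xi+o_p(1)$, where $\xi=\mathbf F^\top\varepsilon/\|\varepsilon\|\sim\mathcal N(0,1)$. Let $\mathcal S$ be the set of pairs with $I\supset\mathcal I_R$ and $J\supset\mathcal I_C$, and put $\gamma_T=p/(s_1s_2\sqrt T)$.

**Theorem 2 (Cost of false inclusions).** *Suppose Assumption 3 holds and $T^{1/4}=o(s_1s_2)$.*

(I) *If $\gamma_T\to\gamma<\infty$ and $|U^\top A_0|,|V^\top B_0|\to_p1$ uniformly over $\mathcal S$, then*

$$
\max_{\mathcal S}|\hat t|=|\xi|+\gamma/\pi+o_p(1).
$$

(II) *Let the start be $\alpha$-PCA. If $\gamma_T\to0$, then $\max_{\mathcal S}|\hat t-\xi|\to_p0$. If $\liminf\gamma_T>2\gamma_0>0$, then $\max_{\mathcal S}|\hat t|\ge|\xi|+\gamma_0/\pi-o_p(1)$.*

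**Remark 2.** By (II), the test based on the estimator of HGT is valid after every rule that retains the active block if and only if $p=o(s_1s_2\sqrt T)$. The condition on the start in (I) is met by applying one preliminary projection step to any warm start. The exact simultaneous 5% critical value is then $1.96+\gamma/\pi$.

### 3.3 Thin Submatrices and Entrywise Screening

The term $d_0/\lambda$ in (C) matters already for standard rules. For $x\in\mathbb R$ and $\nu\ge0$, consider the density proportional to $e^{\tau|z|}\varphi(z-x)$. Choose $\tau\ge0$ so that its Kullback–Leibler divergence from $\mathcal N(x,1)$ is $\nu$, and let $\mu_\nu(x)$ be its mean.

**Theorem 3 (Null limits of correlation screening).** *Suppose Assumption 3 holds with all rows and columns active. Use the row-first rule and the $\alpha$-PCA start.*

(I) *If $m_1\to\infty$, $\log(ep_1/m_1)=o(m_2)$ and $m_1^{-1}\log(p_2/m_2)\to\nu<\infty$, then*

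$$
\hat t=\mu_\nu(\xi)+o_p(1).
$$

*Here $\mu_0(x)=x$, while $|\mu_\nu(x)|>|x|$ for $\nu>0$ and $x\ne0$.*

(II) *Let $p_1=m_1=1$, $m_2\to\infty$, $\log p_2=o(\sqrt T)$ and $m_2/p_2\to r<1$. If $r=0$, then $|\hat t|\to_p\infty$. If $r>0$, then*

$$
\hat t=\xi+\frac{\varphi(q-\xi)-\varphi(q+\xi)}r+o_p(1),\qquad\text{where }\ \Phi(\xi-q)+\Phi(-\xi-q)=r .
$$

**Remark 3.** In (I) the test has correct size exactly when $\nu=0$, that is, when the number of retained rows is of larger order than $\log(p_2/m_2)$. Part (II) describes supervised principal components in a vector panel, and hence entrywise screening of $\operatorname{vec}(X_t)$. On the same large matrix, keeping the best half of the rows and columns gives a valid test, whereas keeping the best quarter of the entries does not.

### 3.4 Removing the Effect of Selection by Iteration

Below the critical strength, the response can still be used to find a start. Set $I=[p_1]$ and $J=[p_2]$, and apply $L\ge\log T$ projection steps, each started at the output of the last.

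**Theorem 4 (Iterated projection).** *Suppose Assumptions 1 and 2 hold, $R$ and $C$ have bounded condition numbers, and $\|\mathbb E(\varepsilon\varepsilon^\top\mid\mathbf F,E_1,\dots,E_T)\|$ is bounded by a constant. If $(1+p/T)/\lambda\to0$, the final iterate satisfies*

$$
\sup_{\text{warm starts}}|W-W^{\rm or}|\to_p0 .
$$

**Remark 4.** The required strength falls from $p/\sqrt T$ to $1+p/T$, and the loadings need not be sparse. For fixed $\theta_0\ne0$, Proposition 1(III) supplies a warm start throughout this range. The resulting confidence sets cover $\theta^*$.

## 4 Numerical Illustration

The table gives the limiting size of a nominal 5% test under Assumption 3. The entries are evaluations of the formulas above, not Monte Carlo estimates.

| Selection | Regime | Limiting size |
|---|---|---|
| Any rows and columns, warm start | Condition (C) | 0.05 |
| Worst rule in Theorem 2(I) | $\gamma=1$ | 0.10 |
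| | $\gamma=\pi$ | 0.34 |
| | $\gamma\ge6.16$ | 1 |
| Most correlated individual series | $r=0.5$ | 0.23 |
| | $r=0.1$ | 0.59 |
| | $r=0$ | 1 |

## 5 Conclusion

Screening by rows and columns protects inference in a way that screening individual series does not. The protection comes from the small number of submatrices relative to the signal they retain, and it does not require the screen to find the true support.

The analysis takes the factor numbers as known and the idiosyncratic errors as sub-Gaussian, and sharpness is proved in a one-factor Gaussian design. Heavy tails and factor numbers chosen with the response remain open.

## Supplementary Material

## S.A Proofs

We write $a\lesssim b$ if $a\le Kb$, where $K$ may depend on $\eta$, $\kappa$ and the constants in the assumptions, but not on $T$ or the specification. For $g\in\mathbb R^T$, let $E[g]=\sum_tg_tE_t$. Let $\mathcal L$ be the span of $\varepsilon$ and the columns of $\mathbf F$. For matrices of the same size and full column rank, we use the standard bound

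$$
\|\Pi_M-\Pi_{M'}\|=\|\Pi_{M'}^\perp\Pi_M\|\le\|M-M'\|/\sigma_{\min}(M). \tag{S.1}
$$

### S.A.1 Technical Lemmas

**Lemma 1.** *Under Assumption 2, with probability at least $1-\eta$, the following hold for all $I,J$ and all unit vectors $g$:*

(a) $\|P_IE[g]P_J\|\lesssim\sqrt{T+d}$;

(b) $\|P_IE[g]P_J\|\lesssim\sqrt d$ *if* $g\in\mathcal L$;

(c) $\|U^\top E[g]V\|\lesssim\sqrt{d_0}$ *if* $g\in\mathcal L$.

*Proof.* Condition on $(\mathbf F,\varepsilon)$. Restrict the trilinear form $(a,b,g)\mapsto a^\top E[g]b$ to three subspaces of total dimension $n$. Its norm is at most twice its maximum over a product of $1/6$-nets of the unit spheres, and this product has at most $13^n$ points. By Assumption 2, the norm exceeds $2K_0\{2(n\log13+x)\}^{1/2}$ with probability at most $e^{-x}$.

For every $s$,

$$
\sum_{S\subset[s]}\binom s{|S|}^{-2}=\sum_{a=0}^s\binom sa^{-1}\le3 .
$$

Hence $\sum_{I,J}e^{-2d}\le81$. For (a) and (b), take $x=2d+\log(243/\eta)$, with $n\le|I|+|J|+T$ and $n\le|I|+|J|+k+1$, respectively. The form in (c) depends only on $I\cap\mathcal I_R$ and $J\cap\mathcal I_C$, and has $n\le k_1+k_2+k+1$. Take $x=2d_0+\log(27/\eta)$ and sum over these intersections. ∎

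From now on we work on the event of Lemma 1. By Assumption 1 we may also suppose that $\|\mathbf F^\top\varepsilon\|\lesssim\sqrt T$, and that $\|\varepsilon\|$ and all singular values of $\mathbf F$ are of exact order $\sqrt T$. Finitely many such events are used, and $\eta$ is divided among them.

The next lemma is a one-sided perturbation bound of the kind studied by Cai and Zhang (2018).

**Lemma 2.** *Let $Y=S+N$, where $S$ has rank $j$, left and right singular bases $U$ and $Q$, and $\sigma=\sigma_j(S)\ge2\|N\|$. The leading $j$ left singular vectors $A$ of $Y$ satisfy*

$$
\|\Pi_U^\perp A\|\le2\|NQ\|/\sigma+4\|N\|^2/\sigma^2 .
$$

*Proof.* Write $Y\hat Q=A\hat\Sigma$ and $Y^\top A=\hat Q\hat\Sigma$. Weyl's inequality gives $\|\hat\Sigma^{-1}\|\le2/\sigma$. We have

$$
\Pi_Q^\perp\hat Q=\Pi_Q^\perp N^\top A\hat\Sigma^{-1},\qquad \Pi_U^\perp A=\Pi_U^\perp N\hat Q\hat\Sigma^{-1}. \tag{S.2}
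$$

The first matrix has norm at most $2\|N\|/\sigma$. Substitute $\hat Q=\Pi_Q\hat Q+\Pi_Q^\perp\hat Q$ in the second. ∎

For a given specification, $M_R=YY^\top$ with $Y=T^{-1/2}[P_IX_1B_0,\dots,P_IX_TB_0]$. Split $Y=S+N$ and $\hat{\mathbf F}=\mathbf FH^\top+\mathbf N$ into signal and noise according to (1).

**Lemma 3.** *We have $\|N\|^2\lesssim1+d/T$ and $\|\mathbf N\|^2\lesssim T+d$. If $\sigma_{k_1}(M_R)\ge\ell\ge K(1+d/T)$ with $K$ large, then $P_IR$ has rank $k_1$ and*

$$
\|\Pi_U^\perp A\|\lesssim\sqrt{d/(T\ell)}+1/\ell .
$$

*The same holds for the columns.*

*Proof.* Let $b_1,\dots,b_{k_2}$ be the columns of $B_0$. Identify a vector $g\in\mathbb R^{Tk_2}$ with $g_1,\dots,g_{k_2}\in\mathbb R^T$, so that $Ng=T^{-1/2}\sum_jP_IE[g_j]b_j$. For $g\in\mathbb R^T$ we have $\mathbf N^\top g=\operatorname{vec}(A^\top E[g]B)$. Lemma 1(a) gives the first two bounds.

If $g$ lies in the row space of $S$, then $g_{jt}=a^\top P_IRF_tC^\top b_j$ for some $a$, so each $g_j$ belongs to $\mathcal L$. Lemma 1(b) then gives $\|NQ\|\lesssim\sqrt{d/T}$.

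For large $K$ we have $\|N\|\le\sqrt\ell/3$ and $\sigma_{k_1}(S)\ge2\sqrt\ell/3$. Thus $S$ has rank $k_1$ and the same column space as $P_IR$. Apply Lemma 2, noting that $d/(T\ell)\le1$. ∎

### S.A.2 Simultaneous Validity

**Proof of Theorem 1.** Since $d_0\ge1$, we have $1/\hat\lambda\le\Delta^2$ and $d/(T\hat\lambda)\le\Delta/\sqrt T$. For small $c$, Lemma 3 therefore applies with $\ell=\hat\lambda$. It also gives

$$
\sigma_k(\mathbf FH^\top)\ge(T\hat\lambda)^{1/2}-\|\mathbf N\|\ge(T\hat\lambda)^{1/2}/2 .
$$

Hence $H$ is invertible and $\|H^{-1}\|\lesssim\hat\lambda^{-1/2}$. Put $\mathbf D=\mathbf NH^{-\top}$ and $\mathbf G=\hat{\mathbf F}H^{-\top}=\mathbf F+\mathbf D$.

For a unit vector $g\in\mathcal L$, decompose

$$
A^\top E[g]B=A^\top\Pi_UE[g]\Pi_VB+(\Pi_U^\perp A)^\top E[g]B+(\Pi_UA)^\top E[g]\Pi_V^\perp B .
$$

All the left factors are supported on $I$ and all the right factors on $J$. By Lemma 1(b), Lemma 1(c) and Lemma 3,

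$$
\|\mathbf D^\top g\|\lesssim\hat\lambda^{-1/2}\Big\{\sqrt{d_0}+\sqrt d\,\Big(\sqrt{d/(T\hat\lambda)}+1/\hat\lambda\Big)\Big\}=\Delta .
$$

Together with the bound on $\|\mathbf N\|$, this yields

$$
\|\mathbf D^\top\mathbf F\|+\|\mathbf D^\top\varepsilon\|\lesssim\sqrt T\Delta,\qquad\|\mathbf D\|^2\lesssim(T+d)/\hat\lambda\le T/\hat\lambda+\sqrt T\Delta. \tag{S.3}
$$

So $\mathbf G^\top\mathbf G/T$ and $\mathbf G^\top\varepsilon/\sqrt T$ differ from their oracle versions by $O(\Delta)$. For small $c$ the same is true of $(\mathbf G^\top\mathbf G/T)^{-1}$, and therefore of $\|\Pi_{\mathbf G}\varepsilon\|^2$. By (S.1),

$$
|\hat\sigma-\hat\sigma^{\rm or}|\le\|\Pi_{\mathbf G}-\Pi_{\mathbf F}\|\,\|y\|/\sqrt T\lesssim\|\mathbf D\|/\sqrt T\lesssim\Delta+T^{-1/2}. \tag{S.4}
$$

Since $\Pi_{\hat{\mathbf F}}=\Pi_{\mathbf G}$ and $\hat\sigma^{\rm or}$ is bounded away from zero, (I) follows.

For (II), use

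$$
H^\top\hat\theta-\theta_0=(\mathbf G^\top\mathbf G)^{-1}\mathbf G^\top(\varepsilon-\mathbf D\theta_0).
$$

The term in $\varepsilon$ is within $O(\Delta/\sqrt T)$ of $\hat\theta^{\rm or}-\theta_0$. By (S.3), $\|\mathbf G^\top\mathbf D\|/\sqrt T\lesssim\Delta+\sqrt T/\hat\lambda$, which bounds the other term. ∎

**Proof of Proposition 1.** (I) For a unit vector $a$ in the span of $U$,

$$
\|S^\top a\|^2=\frac1T\sum_j\|\mathbf F(C^\top b_j\otimes R^\top a)\|^2\gtrsim\|R^\top a\|^2\|C^\top B_0\|_F^2\ge\kappa^2\lambda .
$$

As $\|N\|^2\lesssim1+d/T$, it follows that $\sigma_{k_1}(M_R)\gtrsim\lambda$ for large $K$. The same holds for $M_C$, and Lemma 3 gives the bound on the loading spaces. For large $K$, all singular values of $U^\top A$ and $V^\top B$ are then at least $1/2$. Hence $\sigma_k(H)\ge\sqrt\lambda/4$ and $\sigma_k(\hat{\mathbf F})\gtrsim\sqrt{T\lambda}$. We record the consequence

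$$
\|\mathbf D\|^2/T\lesssim(1+d/T)/\lambda. \tag{S.5}
$$

(III) Write $P_I(\sum_ty_{t+h}X_t)P_J=S_1+N_1$, with $N_1=P_IE[y]P_J$. Since $\mathbf F^\top y/T\to_p\Sigma_F\theta_0\ne0$, we have $\|S_1\|\gtrsim T\sqrt\lambda$. Since $y\in\mathcal L$, we have $\|N_1\|\lesssim\sqrt{Td}$, which is at most $\|S_1\|/4$ for large $K$. The leading singular pair $(a,b)$ therefore satisfies

$$
\|U^\top a\|\,\|V^\top b\|\,\|S_1\|\ge a^\top S_1b\ge\|S_1\|-2\|N_1\|\ge\|S_1\|/2 .
$$

(II) Write $Y_2=[P_IX_1P_J,\dots,P_IX_TP_J]=S_2+N_2$. As in (I), $\|S_2\|^2\gtrsim T\lambda$. The net argument of Lemma 1 gives $\|N_2\|^2\lesssim T|J|+d$ for all $I,J$. Under the first condition, $\|N_2\|\le\|S_2\|/4$, and the argument for (III) applies.

Now let the entries be independent with variance $\sigma_E^2$. For a unit vector $a$ supported on $I$, $\|N_2^\top a\|^2$ is a sum of $T|J|$ independent squared sub-Gaussian variables. Bernstein's inequality, a $1/4$-net and the union bound of Lemma 1 give

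$$
\|N_2N_2^\top-T|J|\sigma_E^2P_I\|\lesssim\sqrt{T|J|d}+d\lesssim d\sqrt T .
$$

The row-space argument of Lemma 3, with $V$ in place of $B_0$, gives $\|N_2S_2^\top\|\lesssim\|S_2\|\sqrt d$. For large $K$, the matrix $Y_2Y_2^\top-S_2S_2^\top$ is thus within $\zeta\|S_2\|^2$ of a multiple of $P_I$, with $\zeta\le1/4$. The leading eigenvector $a$ of $Y_2Y_2^\top$ then satisfies

$$
\|U^\top a\|^2\ge\|S_2^\top a\|^2/\|S_2\|^2\ge1-2\zeta. \tag{S.6}
$$

The columns are treated in the same way. ∎

**Proof of Corollary 1.** Since $2\sqrt d\le d/\sqrt T+\sqrt T$, condition (C) and Proposition 1(I) give $\Delta+\sqrt T/\hat\lambda\to_p0$. Theorem 1 and Assumption 1 prove the claims about $W$ and $\hat\theta$.

The map $H^\top$ is a bijection of the cone $\{b\otimes a\}$. Hence $\vartheta=H^\top(\hat\beta\otimes\hat\alpha)$ is a nearest point of this cone to $H^\top\hat\theta$ in the metric $\mathbf G^\top\mathbf G/T\to_p\Sigma_F$. In particular, $\vartheta-\theta_0=O_p(T^{-1/2})$. The cone is a smooth manifold near $\theta_0$, so $\vartheta-\theta_0$ is within $O_p(T^{-1})$ of the tangent space at $\theta_0$. The residual $H^\top\hat\theta-\vartheta$ is orthogonal, in the same metric, to the tangent space at $\vartheta$. Therefore $\Gamma(H^\top\hat\theta-\vartheta)=o_p(T^{-1/2})$, and the expansion follows. ∎

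### S.A.3 The Gaussian Null Design

Under Assumption 3, $Z=E[\varepsilon/\|\varepsilon\|]$ has independent standard normal entries and is independent of $\xi$. The strength $\lambda$ is the number of retained active entries. Let $\bar Z=\lambda^{-1/2}U^\top ZV$ be the average of $Z$ over those entries. Choose signs so that $U^\top A$, $V^\top B$, $U^\top A_0$ and $V^\top B_0$ are nonnegative.

**Lemma 4.** *Consider a family of specifications with warm starts on which $\rho\to0$ uniformly. Put $a=\Pi_U^\perp A/(U^\top A)$ and $b=\Pi_V^\perp B/(V^\top B)$. Uniformly over the family,*

$$
\hat t=\{1+o_p(1)\}\big\{\xi+\lambda^{-1/2}(U+a)^\top Z(V+b)\big\}=\{1+o_p(1)\}\big\{\xi+\bar Z+O_p(\rho\sqrt{d/\lambda})\big\}.
$$

*Proof.* We have $\hat t=\mathbf G^\top\varepsilon/(\hat\sigma\|\mathbf G\|)$, $\mathbf G^\top\varepsilon=\|\varepsilon\|(\xi+A^\top ZB/H)$ and $H=\sqrt\lambda(U^\top A)(V^\top B)$. By (S.5) and the first two inequalities in (S.4), $\|\varepsilon\|/(\hat\sigma\|\mathbf G\|)\to_p1$ uniformly. This proves the first equality. The second follows from $\|a\|+\|b\|\lesssim\rho$ and Lemma 1(b). ∎

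**Proof of Theorem 2.** (I) On $\mathcal S$, the vectors $U,V$ and the strength $\lambda=s_1s_2$ do not vary. Also $d\lesssim\lambda\sqrt T$, so

$$
\rho\to0,\qquad \sqrt d/\lambda^{3/2}\lesssim T^{1/4}/\lambda\to0,\qquad\rho\sqrt{d/\lambda}=O(1).
$$

In Lemma 4, both $\bar Z$ and $\lambda^{-1/2}a^\top Zb$ are therefore $o_p(1)$. It remains to evaluate the two linear terms.

Let $Q=\mathbf F/\|\mathbf F\|$, $w=E[Q]V$ and $z=ZV$. In the row step, $S=\sigma UQ^\top$ with $\sigma=\sqrt\lambda\{1+o_p(1)\}$, and $\hat Q=Q+O_p(\|N\|/\sigma)$. Since $\|B_0-V\|\to_p0$, Lemma 1(b) gives

$$
NQ=T^{-1/2}P_IE[Q]B_0=T^{-1/2}P_Iw+o_p\big(\sqrt{d/T}\big).
$$

The second identity in (S.2) now yields, in Euclidean norm and uniformly over $\mathcal S$,

$$
a=(T\lambda)^{-1/2}\Pi_U^\perp P_Iw+o_p\big(\sqrt{d/(T\lambda)}\big)+O_p(1/\lambda).
$$

As $\|P_Iz\|\lesssim\sqrt d$,

$$
\lambda^{-1/2}a^\top ZV=\frac1{\lambda\sqrt T}\Big\{\sum_{i\in I}w_iz_i-(U^\top w)(U^\top z)\Big\}+o_p(1).
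$$

Inside the braces, the last product is $O_p(1)$ and the active rows contribute $O_p(s_1)$. Both are negligible. With $w'=E[Q]^\top U$ and $z'=Z^\top U$, we obtain, uniformly over $\mathcal S$,

$$
\hat t=\xi+\frac1{\lambda\sqrt T}\Big\{\sum_{i\in I\setminus\mathcal I_R}w_iz_i+\sum_{j\in J\setminus\mathcal I_C}w'_jz'_j\Big\}+o_p(1). \tag{S.7}
$$

The sum is maximized by keeping the positive products and minimized by keeping the negative ones. Given $(\mathbf F,\varepsilon)$, the pairs $(w_i,z_i)$ are independent and bivariate normal, with unit variances and correlation $Q^\top\varepsilon/\|\varepsilon\|\to_p0$. The same is true of the pairs $(w_j',z_j')$. For independent standard normals, $\mathbb E(wz)_+=\tfrac12\mathbb E|w|\,\mathbb E|z|=1/\pi$. Chebyshev's inequality shows that the extremes of (S.7) are $\xi\pm\gamma/\pi+o_p(1)$.

(II) If $\gamma_T\to0$, all the starts are warm by Proposition 1(II), and $\rho\sqrt{d/\lambda}\to0$. Lemma 4 gives the first claim.

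For the second, we may suppose by symmetry that $p_1\ge p_2$. For large $T$ we can fix $n=\lfloor\gamma_0\lambda\sqrt T\rfloor$ inactive rows. Delete all other inactive rows and all inactive columns, and apply the preceding lemmas to this smaller panel, in which $d\lesssim n$. Let $J=\mathcal I_C$. Let $I^\pm$ consist of $\mathcal I_R$ and those of the $n$ rows with $\pm w_iz_i>0$.

We show that $\alpha$-PCA is consistent on these two submatrices. Given $(\mathbf F,\varepsilon)$, take an orthonormal basis $g_1,\dots,g_T$ whose first two vectors span $\mathcal L$. The $E[g_l]$ are independent standard Gaussian matrices, and $I^\pm$ depend only on the first two. For $I=I^\pm$,

$$
N_2N_2^\top=\sum_lP_IE[g_l]P_JE[g_l]^\top P_I .
$$

The first two terms are $O_p(n)$. Given $I$, the others sum to a Wishart matrix of dimension $O(n)$ with $(T-2)s_2$ degrees of freedom. This is within $O_p(\sqrt{Tns_2}+n)$ of a multiple of $P_I$. The same bound holds for the columns, where the dimension is $s_2$ and there are $(T-2)|I|$ degrees of freedom.

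Since $\sqrt{Tns_2}+n=O(T^{3/4}\lambda)=o(T\lambda)$, (S.6) holds with $\zeta=o_p(1)$. Thus (S.7) applies to both submatrices and gives $\hat t=\xi\pm\gamma_0/\pi+o_p(1)$. ∎

**Proof of Theorem 3.** Put $z_{ij}=\xi+Z_{ij}$. Then $\hat s_{ij}=|z_{ij}|\,\|\varepsilon\|/T$, and $\xi+\bar Z$ is the average $\bar z$ of the retained $z_{ij}$. To find the limit of $\bar z$, we condition on $\xi=x$, so that the $z_{ij}$ are independent $\mathcal N(x,1)$.

(I) Here $\lambda=m_1m_2$, both sizes diverge, and $d/\lambda\le\nu+o(1)$. The start is warm by Proposition 1(II), and Lemma 4 gives $\hat t=\bar z+o_p(1)$. If $\nu=0$, then $|\bar Z|\lesssim\sqrt{d/\lambda}\to0$, and we are done.

Let $\nu>0$ and $\Lambda(u,v)=\log\mathbb E\,e^{u|z|+vz}$ for $z\sim\mathcal N(x,1)$. The divergence $u\,\partial_u\Lambda(u,0)-\Lambda(u,0)$ increases strictly from $0$ to $\infty$ on $u\ge0$, so it equals $\nu$ at a unique $\tau>0$. Put

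$$
q=\partial_u\Lambda(\tau,0)>\mathbb E|z|,\qquad\mu=\partial_v\Lambda(\tau,0)=\mu_\nu(x).
$$

Fix $\epsilon>0$ and a nonrandom set $I$ of $m_1$ rows. Let $\bar s_j$ and $\bar z_j$ be the averages of $|z_{ij}|$ and $z_{ij}$ over $I$. Call column $j$ *high* if $\bar s_j>q-\zeta$, and *bad* if it is high and $|\bar z_j-\mu|\ge\epsilon$. Markov's inequality for $\exp\{m_1(\tau\bar s_j\pm v\bar z_j)\}$ gives

$$
\Pr(j\text{ is bad})\le2\exp\big[-m_1\{\nu-\tau\zeta+v\epsilon-O(v^2)\}\big].
$$

Choose $v>0$ and then $\zeta\in(0,q-\mathbb E|z|)$ so small that the expression in braces exceeds $\nu$. The Cramér rate function of $|z|$ increases strictly above the mean and equals $\nu$ at $q$. By Cramér's theorem, $m_1^{-1}\log\Pr(j\text{ is high})$ therefore has a limit greater than $-\nu$.

Since $p_2=m_2e^{m_1(\nu+o(1))}$, there is $c_1>0$ such that, eventually, the expected numbers of high and bad columns are at least $m_2e^{c_1m_1}$ and at most $m_2e^{-c_1m_1}$, respectively. Binomial tail bounds give

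$$
\Pr(\#\text{high}<m_2)\le\exp(-m_2e^{c_1m_1}/8),\qquad\Pr(\#\text{bad}\ge\epsilon m_2)\le(e^{1-c_1m_1}/\epsilon)^{\epsilon m_2}.
$$

Both are at most $e^{-c_2m_1m_2}$ for some $c_2>0$. There are only $\binom{p_1}{m_1}=e^{o(m_1m_2)}$ sets $I$. With probability tending to one, neither event occurs for any $I$, and in particular for the selected one.

All selected columns are then high, and the bad ones form a set $J'$ of size less than $\epsilon m_2$. Consequently,

$$
|\bar z-\mu|\le\epsilon+\epsilon|\mu-x|+\frac{|\sum_{i\in I,j\in J'}Z_{ij}|}{m_1m_2}\le\epsilon+\epsilon|\mu-x|+\sqrt{\epsilon/\lambda}\,\|P_IZP_J\| .
$$

The last term is $\sqrt\epsilon\,O_p(1)$ by Lemma 1(b). As $\epsilon$ is arbitrary, $\bar z-\mu_\nu(\xi)\to_p0$.

Finally, integration by parts gives $\mu-x=\tau\,\mathbb E_\tau\operatorname{sign}(z)$, where $\mathbb E_\tau$ refers to the tilted density. The ratio of this density at $z$ and $-z$ is $e^{2xz}$, so $\mu-x$ has the sign of $x$.

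(II) Now $\lambda=m_2$ and $d\lesssim m_2\log(ep_2/m_2)=o(\lambda\sqrt T)$. The start is warm, and Lemma 4 gives

$$
\hat t=\{1+o_p(1)\}\big\{\bar z+o_p\big(\sqrt{\log(ep_2/m_2)}\big)\big\}.
$$

Let $\hat q$ be the $m_2$th largest $|z_{1j}|$. If $r>0$, then $\hat q\to_pq$. The law of large numbers gives $\bar z\to_p\mathbb E(z\mid|z|>q)$, which is the stated expression.

If $r=0$, the expected number of $|z_{1j}|$ above $\sqrt{\log(p_2/m_2)}$ is of larger order than $m_2$. So $\hat q$ exceeds this level with probability tending to one. By symmetry take $x>0$. Given all the absolute values, a retained $z_{1j}$ is negative with probability at most $e^{-2x\hat q}$, which tends to zero. By Markov's inequality, the negative terms carry a vanishing share of $\sum_{j\in J}|z_{1j}|$. Hence $\bar z\ge\{1-o_p(1)\}\hat q$, and $|\hat t|\to_p\infty$. ∎

### S.A.4 Iterated Projection

Zhang and Xia (2018) show that iterations of this type approach the true loading spaces up to statistical error. Here we need two runs to approach each other with no such error.

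**Proof of Theorem 4.** Put $\omega^2=(1+p/T)/\lambda$. By Proposition 1(I), a step from a warm start ends within $O(\omega)$ of the true loading spaces, so all iterates are warm.

Consider two warm starts, with matrices $M_R,M_R'$ and outputs $A,A'$. Write $M_R'A'=A'\Lambda'$, so that $\|\Lambda'^{-1}\|\lesssim1/\lambda$, and put $\Xi=\Pi_A^\perp A'$. Since $M_R$ commutes with $\Pi_A$,

$$
\Xi\Lambda'=\Pi_A^\perp M_R\,\Xi-\Pi_A^\perp(M_R-M_R')A' .
$$

We have $\|\Pi_A^\perp M_R\|=\sigma_{k_1+1}(M_R)\le\|N\|^2\lesssim\omega^2\lambda$. As $\omega\to0$, it follows that

$$
\|\Pi_A-\Pi_{A'}\|=\|\Xi\|\lesssim\|\Pi_A^\perp(M_R-M_R')\|/\lambda .
$$

Take a spectral decomposition $\Pi_{B_0}-\Pi_{B_0'}=\sum_{j\le2k_2}c_jv_jv_j^\top$. Then $M_R-M_R'=\sum_jc_jY_{(j)}Y_{(j)}^\top$, where $Y_{(j)}=T^{-1/2}[X_1v_j,\dots,X_Tv_j]$. The signal part of $Y_{(j)}$ has columns in the span of $U$, and its norm is $O(\sqrt\lambda)$ because the condition numbers are bounded. Its noise part has norm $O(\omega\sqrt\lambda)$ by Lemma 1(a). Since $\|\Pi_A^\perp U\|\lesssim\omega$, we get $\|Y_{(j)}\|\lesssim\sqrt\lambda$ and $\|\Pi_A^\perp Y_{(j)}\|\lesssim\omega\sqrt\lambda$. Therefore

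$$
\|\Pi_A-\Pi_{A'}\|\lesssim\omega\,\|\Pi_{B_0}-\Pi_{B_0'}\|,
$$

and symmetrically for the columns.

Compare any run with the run started at $(U,V)$, which we mark by $\circ$. The latter is a function of $\mathbf F,E_1,\dots,E_T$ only. For large $T$ the contraction factor is below $e^{-2}$. After $L\ge\log T$ steps, the bases can thus be rotated so that $\|A-A^\circ\|+\|B-B^\circ\|\lesssim T^{-2}$. Such rotations do not change $\Pi_{\hat{\mathbf F}}$.

For all unit vectors $a,b$ we have $\sum_t(a^\top X_tb)^2\lesssim T\lambda$, so $\|\hat{\mathbf F}-\hat{\mathbf F}^\circ\|\lesssim T^{-2}\sqrt{T\lambda}$. By (S.1), Proposition 1(I) and (S.5),

$$
\|\Pi_{\hat{\mathbf F}}-\Pi_{\hat{\mathbf F}^\circ}\|\lesssim T^{-2},\qquad\|\Pi_{\hat{\mathbf F}^\circ}-\Pi_{\mathbf F}\|\lesssim\omega .
$$

The second difference has rank at most $2k$ and does not involve $\varepsilon$. The exogeneity condition gives

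$$
\mathbb E\big\{\|(\Pi_{\hat{\mathbf F}^\circ}-\Pi_{\mathbf F})\varepsilon\|^2\,\big|\,\mathbf F,E_1,\dots,E_T\big\}\lesssim\|\Pi_{\hat{\mathbf F}^\circ}-\Pi_{\mathbf F}\|^2\to_p0 .
$$

Hence $\|(\Pi_{\hat{\mathbf F}}-\Pi_{\mathbf F})\varepsilon\|\to_p0$ uniformly over warm starts. The first inequality in (S.4) gives $\hat\sigma-\hat\sigma^{\rm or}\to_p0$ uniformly, and the theorem follows. ∎
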